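\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[english]{babel}
\usepackage[top=3cm, bottom=3cm, left=2.3cm, right=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\bfR{{\mathbb R}}
\def\pp{\mathbf{P}}
\def\ee{\mathbf{E}}
\def\dd{\mathrm{d}}
\def\cC{\mathcal{C}}
\def\re{\operatorname{Re}}
\def\dist{\operatorname{dist}}

\begin{document}
\title{On the Possible Exercise Sets of an American Put\\ with Interactive Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the interactive volatility model of Assing and Zhao, the coefficients of a geometric Brownian motion change when the price first falls to a level $s_0$. Before this time, a perpetual put with strike $K>s_0$ is exercised on at most one interval. We let the coefficients before the hitting time be driven by an observed finite Markov chain, allowing arbitrary real drifts, and determine all sets which occur as the exercise set of a state. If waiting is strictly better than exercising at the hitting time, these are exactly the finite unions of compact subintervals of $(s_0,K)$. Otherwise they are exactly the intervals $(s_0,b]$ with $b<K$. In the first case, three states can produce a disconnected exercise set, and four states can produce arbitrarily many components. In both cases, the exercise sets are intervals if there are at most two states, if all drifts are non-negative, or if all drifts are equal.
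\end{abstract}

\noindent
{\large KEY WORDS}\hspace{0.4cm}
optimal stopping, regime switching, American option, exercise region, inverse problem

\vspace{10pt}
\noindent
{\it Mathematics Subject Classification (2010)}: Primary 60G40; Secondary 60J28, 91G20

\section{Introduction and Results}

The subject of this paper is the shape of the set of prices at which a put should be exercised.

Assing and Zhao, \cite{AZ}, study a trader who expects the volatility of an asset to change once its price has fallen to a critical level. They find that the continuation region of a perpetual put can then be disconnected. The exercise set above the critical level is nevertheless empty or a single interval, and so their trading rules can be expressed by a few stopping levels.

They describe the market before the fall by one drift and one volatility, and use Markov chain regime switching only for the period after it. We ask how much of their description survives if the calm market has several regimes, too. First, we identify three classes of models in which the single interval survives. Second, we show that in general nothing survives except that the number of intervals is finite.

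Fix a discount rate $\alpha>0$, a strike $K$, and a critical level $s_0\in(0,K)$. The model is as follows:
\begin{itemize}
\item until $\tau_0=\inf\{t\ge0:S_t\le s_0\}$, the price satisfies
\[
\dd S_t=\mu_{\xi_t}S_t\,\dd t+\sigma_{\xi_t}S_t\,\dd B_t ,
\]
where $\xi$ is an observed Markov chain with $n$ states and generator $Q=(q_{ij})$, independent of the Brownian motion $B$, and $\mu_i\in\bfR$, $\sigma_i>0$;
\item from $\tau_0$ on, the price is a geometric Brownian motion with drift $\mu_e$ and volatility $\sigma_e>0$, for an independent exponential time of rate $\lambda$;
\item after that time, the price stays constant.
\end{itemize}
We call $(n,Q,(\mu_i),(\sigma_i))$ the \emph{calm phase} and $(\mu_e,\sigma_e,\lambda)$ the \emph{excited phase}. The model of \cite{AZ} is the case $n=1$. Throughout, $\alpha,K,s_0$ and the excited phase are fixed, and only the calm phase varies.

For $s\ge s_0$ and a calm state $i$, the value function and the \emph{exercise set} are
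\[
V(s,i)=\sup_\tau\ee_{s,i}[e^{-\alpha\tau}(K-S_\tau)^+],
\qquad
D_i=\{s>s_0:V(s,i)=(K-s)^+\},
\]
where the gain is zero on $\{\tau=\infty\}$. Single points and the empty set count as intervals.

We recall what is known from \cite[Theorem 1.6 and Lemma A.2]{AZ}.

\begin{theorem}[Assing--Zhao]\label{known}
\begin{itemize}
\item[(i)] There is $b_1\in(0,K)$ such that the value of the put in the excited phase exceeds $(K-s)^+$ exactly for $s>b_1$. This value is attained at a stopping time.
\item[(ii)] Let $n=1$, with drift $\mu$ and volatility $\sigma$, and put $b_0=-\gamma K/(1-\gamma)$, where $\gamma$ is the negative root of $\frac12\sigma^2\gamma(\gamma-1)+\mu\gamma=\alpha$. Then $D_1$ is an interval. It is empty if $b_0\le s_0$, and it equals $(s_0,b_0]$ if $b_0>s_0$ and $b_1\ge s_0$.
\end{itemize}
\end{theorem}

Let $R$ be the value of the put at price $s_0$ in the excited phase. Then $K-s_0\le R<K$, and $R>K-s_0$ if and only if $b_1<s_0$. By the strong Markov property,
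\begin{equation}\label{rebate}
V(s,i)=\sup_\tau\ee_{s,i}\big[e^{-\alpha\tau}(K-S_\tau)^+{\bf 1}_{\{\tau<\tau_0\}}
+Re^{-\alpha\tau_0}{\bf 1}_{\{\tau\ge\tau_0\}}\big].
\end{equation}
So the results below also hold for down-and-out puts with a rebate $R\in[K-s_0,K)$.

Our main result lists all exercise sets. Call a set $F$ \emph{attainable} if $F=D_i$ for some state $i$ of some calm phase.

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] If $b_1\ge s_0$, then $F$ is attainable if and only if $F=(s_0,b]$ for some $b\in[s_0,K)$.
\item[(ii)] If $b_1<s_0$, then $F$ is attainable if and only if it is a finite union of compact intervals contained in $(s_0,K)$. Every such set is attained by a calm phase whose volatilities all lie below any prescribed positive bound.
\end{itemize}
\end{theorem}

The second result says how rich the calm phase has to be for the single interval to break down.

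\begin{theorem}\label{states}
\begin{itemize}
\item[(i)] Every $D_i$ is an interval if one of the following holds:
\begin{itemize}
\item[(a)] $\mu_j\ge0$ for all $j$;
\item[(b)] all $\mu_j$ are equal;
\item[(c)] $n\le2$.
\end{itemize}
\item[(ii)] If $b_1<s_0$, there is a calm phase with three states and a disconnected exercise set.
\item[(iii)] If $b_1<s_0$, then for every $m$ there is a calm phase with four states and an exercise set with at least $m$ components. It can be chosen with an irreducible chain, non-positive drifts, and volatilities below any prescribed positive bound.
\end{itemize}
\end{theorem}

\begin{remark}\rm
\begin{itemize}
\item[(i)] The condition $b_1<s_0$ is the situation which \cite[Section 3]{AZ} recommends to the trader, since otherwise the excited phase is worth nothing to them. By taking volatilities below $\sigma_e$, we keep the feature that volatility rises at $\tau_0$.
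\item[(ii)] As in \cite{AZ}, drifts are not tied to $\alpha$. The construction for Theorem \ref{main}(ii) uses large drifts of both signs and a reducible chain, and we give no bound on its number of states. The examples for Theorem \ref{states}(iii) have $\mu_j\le\alpha$, so they can also be read as pricing models with non-negative dividend yields.
\item[(iii)] We do not know whether the number of components is bounded when $n=3$.
\end{itemize}
\end{remark}

\begin{remark}\rm
\begin{itemize}
\item[(i)] Without a critical level, the value of a put under regime switching is convex in the price, and each state has one exercise threshold. See Guo/Zhang, \cite{GZ}, Jobert/Rogers, \cite{JR}, and Jiang/Pistorius, \cite{JP}. The complexity in Theorem \ref{main}(ii) therefore needs both the chain and the critical level: either one alone gives an interval.
\item[(ii)] Disconnected continuation regions also arise from negative discount rates, \cite{BDS,DPT}, where the exercise set is again an interval. Egami/Kevkhishvili, \cite{EK}, allow disconnected regions in their method for two regimes and general gain functions. We are not aware of an earlier description of all possible exercise sets of a put under regime switching.
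\item[(iii)] Theorem \ref{main}(ii) solves an inverse problem. Ekstr\"om/Hobson, \cite{EH}, and Hobson/Klimmek, \cite{HK}, construct diffusions with level dependent coefficients from given values, while Kruse/Strack, \cite{KS}, modify the gain to obtain a given stopping rule. Here the gain is fixed, and the coefficients depend on the price through the one level $s_0$ only.
\item[(iv)] Three of our tools are borrowed. Proving convexity from the equation for the second derivative is classical, see \cite{BGW}. Replacing a deterministic time by many exponential stages is familiar from Carr, \cite{Carr}. The comparison with an analytic Cauchy problem in Lemma \ref{finite} is also used, for a dividend problem, in \cite[Section 6]{Rat}.
\end{itemize}
\end{remark}

\section{Proofs}

We use the variable $x=\log(s/s_0)\ge0$, and write
\[
x_K=\log(K/s_0),\qquad g(x)=K-s_0e^x,\qquad \rho=R-g(0)\in[0,s_0).
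\]
Let $V_i(x)=V(s_0e^x,i)$ and $W_i=V_i-g$. We regard $D_i$ as a subset of $(0,\infty)$, with complement $C_i$. With $a_i=\sigma_i^2/2$ and $q_i=-q_{ii}$, put
\begin{align*}
A_iu&=a_i(u''-u')+\mu_iu'-\alpha u,&
L_i&=A_i-q_i,\\
c_i&=-A_ig=\alpha K+(\mu_i-\alpha)s_0e^x,&
\Phi_i&=\sum_{j\ne i}q_{ij}V_j,
\end{align*}
and
\[
f_i=\Phi_i-q_ig-c_i=\sum_{j\ne i}q_{ij}W_j-c_i .
\]
Then $L_iV_i+\Phi_i=A_iV_i+(QV)_i=L_iW_i+f_i$. A function is called \emph{regular} if it is $C^1$ on $[0,\infty)$ with locally Lipschitz derivative. The following standard facts are proved in the Appendix.

\begin{lemma}\label{verify}
The vector $(V_i)$ is the only vector $(U_i)$ of bounded regular functions which satisfies, for all $i$,
\begin{itemize}
\item[(v1)] $U_i(0)=R$ and $U_i\ge g$,
\item[(v2)] $A_iU_i+(QU)_i\le0$ a.e.,
\item[(v3)] $A_iU_i+(QU)_i=0$ a.e.\ on $\{U_i>g\}$.
\end{itemize}
Every bounded regular vector with $U_i(0)\ge R$, $U_i\ge g$ and (v2) dominates $(V_i)$. Moreover, $0<V_i\le R$, and $V_i,V_i',V_i''$ vanish at infinity.
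\end{lemma}

In particular, $D_i$ is a relatively closed subset of $(0,\infty)$ with $\sup D_i<x_K$, and it is compact if $\rho>0$. We note three further consequences.

First, $W_i=W_i'=0$ on $D_i$, and hence
\begin{equation}\label{eqW}
L_iW_i=-f_i{\bf 1}_{C_i}\ \ \text{a.e.},\qquad f_i\le0\ \ \text{on }D_i .
\end{equation}
Indeed, if $f_i>0$ at a point of $D_i$, then (v2) would make $W_i$ strictly concave, and so negative, next to this point.

Second, for regular $U\ge g^+$ with $U(0)\ge R$,
\begin{equation}\label{compare}
L_iU+\Phi_i\le0\ \text{ a.e.}\quad\Longrightarrow\quad V_i\le U .
\end{equation}
Otherwise $V_i-U$ has a positive maximum at a point of $C_i$. Near this point $L_i(V_i-U)\ge0$, which makes $V_i-U$ strictly convex there.

Third, let $\gamma^-<0<\gamma^+$ be the \emph{exponents} of $L_i$, that is, the roots of $L_ie^{\gamma x}=0$. If $u$ is regular, $L_iu\le-\phi$ a.e.\ for a bounded $\phi$, and $u,u'=o(e^{\gamma^+x})$, then
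\begin{equation}\label{slope}
u'(x_0)-\gamma^-u(x_0)\ge\frac1{a_i}\int_{x_0}^\infty e^{-\gamma^+(x-x_0)}\phi(x)\,\dd x .
\end{equation}
To see this, integrate the derivative of $e^{-\gamma^+x}(u'-\gamma^-u)$.

\subsection{Proof of Theorem \ref{main} (i) and Theorem \ref{states} (i)}

Put $Z_i=W_i'-W_i$. Put $\Gamma_i=W_i''-W_i'$ on $C_i$ and $\Gamma_i=0$ on $D_i$. Thus $Z_i\ge0$ says that $W_i/s$ increases, and $\Gamma_i\ge0$ says that $W_i$ is convex in $s$.

\begin{lemma}\label{minimum}
Let $x_0\ge0$.
\begin{itemize}
\item[(i)] If $Z_j(x_0)\ge0$ for all $j$, then $Z_j\ge0$ on $(x_0,\infty)$ for all $j$.
\item[(ii)] If $\liminf_{x\downarrow x_0}\Gamma_j(x)\ge0$ for all $j$, then $\Gamma_j\ge0$ on $(x_0,\infty)$ for all $j$.
\end{itemize}
In either case, every $D_i\cap[x_0,\infty)$ is an interval.
\end{lemma}

\begin{proof}
Differentiating $A_iW_i+(QW)_i=c_i$ gives
\[
A_iZ_i+(QZ)_i=-\alpha K,\qquad A_i\Gamma_i+(Q\Gamma)_i=0,\qquad\text{a.e.\ on }C_i .
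\]
At a point $y\in D_i$ we have $Z_i(y)=0$, and the limit of $\Gamma_i$ along $C_i$ is $-f_i(y)/a_i\ge0$ by (\ref{eqW}). So the negative parts of $Z_i$ and $\Gamma_i$ are continuous. At infinity, $Z_i\to K$ and $\Gamma_i\to0$.

Let $u=Z$ in case (i) and $u=\Gamma$ in case (ii). If the claim failed, the infimum of $u_j(x)$ over all $j$ and $x>x_0$ would be negative, and attained at some $(i,y)$ with $y\in C_i$. Then $u_i'(y)=0$ and, a.e.\ near $y$,
\[
a_iu_i''\le(a_i-\mu_i)u_i'+\alpha u_i+q_i\big(u_i-u_i(y)\big)<0 .
\]
This is impossible at a minimum. Finally, a non-negative function which is monotone, or convex, vanishes on an interval.
\end{proof}

If $b_1\ge s_0$, then $W_j(0)=0$, so that $Z_j(0)=W_j'(0)\ge0$. Hence $W_i/s$ increases, and $D_i$ has the form stated in Theorem \ref{main}(i). Conversely, for fixed $\sigma$, the level $b_0$ in Theorem \ref{known}(ii) takes every value in $(0,K)$ as $\mu$ varies. This proves Theorem \ref{main}(i).

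For Theorem \ref{states}(i), we use that
\begin{equation}\label{gamma}
a_j\Gamma_j=\alpha V_j-\mu_jV_j'-(QV)_j\quad\text{on }C_j .
\end{equation}
Since $(QV)(0)=0$, Lemma \ref{minimum}(ii) applies with $x_0=0$ as soon as $\mu_jV_j'(0)\le\alpha R$ for all $j$.

In case (a), this follows from $V_j\le R=V_j(0)$.

In case (b), we may assume that the common drift $\mu$ is negative. The bounded function $u=Re^{\alpha x/\mu}$ satisfies $A_ju\ge0$ for all $j$. By It\^o's formula, $u(x)\le R\,\ee_{x,j}[e^{-\alpha\tau_0}]\le V_j(x)$. Hence $V_j'(0)\ge\alpha R/\mu$, as required. This also covers $n=1$.

In case (c), let $n=2$ and $x_0\in D_1$. It suffices to show that Lemma \ref{minimum} applies at every such $x_0$. State 1 satisfies both hypotheses of the lemma at $x_0$, and so does state 2 if $x_0\in D_2$. So let $x_0\in C_2$. We show that $Z_2(x_0)\ge0$ or $\Gamma_2(x_0)\ge0$.

Suppose $\mu_2\ge0$. Both $V_1$ and $V_2$ are bounded by $V_2(x_0)$ on $[x_0,\infty)$. Indeed, a larger overall maximum would be attained at a point of some $C_j$, where $A_jV_j+(QV)_j\le-\alpha V_j<0$. Thus $V_2'(x_0)\le0$. As $(QV)_2(x_0)\le0$, formula (\ref{gamma}) gives $\Gamma_2(x_0)>0$.

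Suppose $\mu_2<0$. Then the exponent $\gamma^+$ of $L_2$ exceeds one. The function
\[
P(x)=-\frac{\alpha K}{\alpha+q_2}+\frac{\alpha-\mu_2}{\alpha+q_2-\mu_2}\,s_0e^x
\]
solves $L_2P=c_2$. So $u=W_2-P$ satisfies $L_2u\le-q_2W_1\le0$, with $L_2u(x_0)=0$. By (\ref{slope}), $u'(x_0)\ge\gamma^-u(x_0)$. If $u(x_0)\le0$, then, at $x_0$,
\[
Z_2=u'-u+\frac{\alpha K}{\alpha+q_2}>(\gamma^--1)u\ge0 .
\]
If $u(x_0)>0$, then, at $x_0$,
\[
a_2\Gamma_2=(\alpha+q_2)u-\mu_2u'\ge(\alpha+q_2-\mu_2\gamma^-)u=a_2\gamma^-(\gamma^--1)u>0 .
\]
This completes the proof of Theorem \ref{states}(i).

\subsection{Proof of Theorem \ref{main} (ii)}

From now on, $\rho>0$. As $D_i$ is then a compact subset of $(0,x_K)$, necessity follows from the next lemma.

\begin{lemma}\label{finite}
Every $D_i$ has finitely many components.
\end{lemma}

\begin{proof}
Otherwise, there is $x_0>0$ such that some $W_i$ takes both zero and positive values arbitrarily close to $x_0$ on one side. We treat the right side, the left being the same. Let $I\ne\emptyset$ be the set of all states with this property. Each other $W_j$ is either zero or positive throughout some interval $(x_0,x_0+\varepsilon)$. Let $I_+$ be the set of states where it is positive.

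Put $\hat W_j=0$ for $j\notin I_+$, and $\hat f_i=\sum_{j\ne i}q_{ij}\hat W_j-c_i$. Let $(\hat W_j)_{j\in I_+}$ solve the linear system $L_j\hat W_j=-\hat f_j$ with the Cauchy data of $W_j$ at $x_0$. All these functions are analytic, and every $W_j-\hat W_j$ has zero Cauchy data at $x_0$. Define
\[
d(t)=\max_j\sup_{[x_0,x_0+t]}|W_j-\hat W_j|,\qquad
\hat d(t)=\max_{i\in I}\sup_{[x_0,x_0+t]}|\hat f_i| .
\]
By (\ref{eqW}), $|L_j(W_j-\hat W_j)|\le C(d(t)+\hat d(t))$ a.e.\ on $[x_0,x_0+t]$, for all $j$. Hence $d(t)\le Ct^2(d(t)+\hat d(t))$, and so $d(t)\le Ct^2\hat d(t)$ for small $t$. Here and below, $C$ denotes constants which may change from line to line.

If $\hat f_i\equiv0$ for all $i\in I$, then $W_i=0$ to the right of $x_0$ for $i\in I$, a contradiction. Otherwise choose $i\in I$ for which $\hat f_i$ vanishes to the lowest order $k\ge0$ at $x_0$. Then $f_i(x_0+t)=\hat f_i(x_0+t)+O(t^{k+2})$ has a constant strict sign for small $t>0$. If it is positive, $W_i$ has no zeros there, by (\ref{eqW}). If it is negative, $L_iW_i>0$ on $C_i$, so $W_i$ has no positive local maximum there. Both contradict $i\in I$.
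\end{proof}

The proof of sufficiency has two parts. We first find a large supply of functions which can serve as $\Phi_i$, and then choose one which produces the given set.

\subsubsection{Adding a state}

Fix $\bar\sigma>0$. Let $\cC$ be the convex cone of finite non-negative combinations of value functions $V_i$, taken from calm phases with all volatilities below $\bar\sigma$. Write $\|\cdot\|$ for the supremum norm, and $\bar\cC$ for the closure of $\cC$ in this norm.

Given $\Phi=\sum_jr_jV^{(j)}\in\cC$, place the underlying calm phases side by side. Add a state $0$, with parameters $\mu,\sigma$, which jumps to the state belonging to $V^{(j)}$ at rate $r_j$ and is never re-entered. We call this \emph{adding a state with source $\Phi$}. The old value functions do not change, and
\[
\Phi_0=\Phi,\qquad q_0=\Phi(0)/R .
\]
We drop the index $0$ from $a,q,c,f,L$. By Lemma \ref{verify}, in order to identify $V_0$ we only have to check (v1)--(v3) in the new state.

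\begin{lemma}\label{slow}
Add a state with source $\Phi\in\cC$ and drift $\mu=0$. Then $D_0\subseteq\{\Phi\le(\alpha+q)g\}$. Every compact subset $H$ of $\{x>0:\Phi(x)<(\alpha+q)g(x)\}$ is contained in $D_0$ if $\sigma$ is small enough.
\end{lemma}

\begin{proof}
Here $f=\Phi-(\alpha+q)g$, so the first claim follows from (\ref{eqW}). Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $H$, with compact support in the above open set. Put $U=\chi g+(1-\chi)K$. Since $0\le\Phi\le qR$, we have $\inf((\alpha+q)U-\Phi)>0$. Therefore
\[
LU+\Phi=a(U''-U')-(\alpha+q)U+\Phi
\]
is bounded above by a negative constant when $a$ is small. By (\ref{compare}), $V_0\le U$, and $U=g$ on $H$.
\end{proof}

Next, imagine that the log-price falls by $t$ almost instantly and then stays put. The value of the put should then be close to
\[
v_t(x)=\begin{cases}R&:\ x\le t\\ g(x-t)^+&:\ x>t.\end{cases}
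\]
The jump of size $\rho$ at $x=t$ is what drives the construction. For $p\in L^\infty[0,x_K+1]$, define the continuous function
\[
\Psi_p(x)=\int_0^{x_K+1}v_t(x)\,p(t)\,\dd t .
\]

\begin{lemma}\label{closure}
If $p\ge0$, then $\Psi_p\in\bar\cC$.
\end{lemma}

\begin{proof}
Fix $t>0$. Take $N$ states with drift $-tN$, visited one after the other and each left at rate $N^2$, followed by an absorbing state with drift zero. Let all volatilities be $1/N$, and let $V^{t,N}$ be the value function in the first state.

The absorption time $\kappa$ satisfies $N\kappa\to1$ in probability. Until $\tau_0$, the log-price is $x+\Delta_u$, where
\[
\Delta_u=-tN(u\wedge\kappa)+B_u/N-u/(2N^2).
\]
For $\eta\in(0,1)$, the event
\[
\Omega_N=\{\kappa\le\eta,\ \ \Delta_\kappa\le-t+\eta,\ \ \Delta_u\ge-t-\eta\text{ for all }u\le1/\eta\}
\]
does not depend on $x$, and $\pp(\Omega_N)\to1$.

If $x\le t-\eta$, then $\tau_0\le\eta$ on $\Omega_N$, so that $Re^{-\alpha\eta}\pp(\Omega_N)\le V^{t,N}(x)\le R$. If $x>t+\eta$, then $\tau_0>1/\eta$ on $\Omega_N$. Stopping at $\kappa$ for the lower bound, we obtain
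\[
e^{-\alpha\eta}g(x-t+\eta)^+\,\pp(\Omega_N)\le V^{t,N}(x)\le g(x-t-\eta)^++Re^{-\alpha/\eta}+R\,\pp(\Omega_N^c).
\]
As $g^+$ is $K$-Lipschitz and $\eta$ is arbitrary, $V^{t,N}\to v_t$ uniformly outside every neighbourhood of $t$.

Now cut $[0,x_K+1]$ into cells of equal length $\eta$, with right endpoints $t_k$, and let $p_k$ be the integral of $p$ over the $k$th cell. Then $\sum_kp_kV^{t_k,N}\in\cC$ for large $N$. For any $x$, at most four cells have $|t_k-x|<2\eta$, and their total mass is at most $4\eta\|p\|$. On the other cells, $|v_t(x)-v_{t_k}(x)|\le K\eta$. Hence $\limsup_N\|\sum_kp_kV^{t_k,N}-\Psi_p\|\le C\eta$.
\end{proof}

\begin{lemma}\label{invert}
There is a bounded linear map $\phi\mapsto p[\phi]$, from the Lipschitz functions on $[0,x_K]$ to $L^\infty[0,x_K+1]$, such that
\[
\Psi_{p[\phi]}=\phi+\frac{\phi(0)}{\rho}\,g\quad\text{on }[0,x_K].
\]
Moreover, $p[e^x]$ is bounded below by a positive constant.
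\end{lemma}

\begin{proof}
Let $T$ solve
\[
\rho T'+(s_0-\rho)T=\phi'-\phi\ \text{ on }[0,x_K],\qquad T(0)=\phi(0)/\rho .
\]
Define $p=p[\phi]$ to be $-T'$ on $[0,x_K]$ and the constant $T(x_K)$ on $(x_K,x_K+1]$. This map is linear and bounded, and $\int_x^{x_K+1}p=T(x)$ for $x\le x_K$. For these $x$, the function $u=\Psi_p-T(0)g$ is given by
\[
u(x)=(\rho-s_0+s_0e^x)\,T(x)+s_0e^x\int_0^x(1-e^{-t})\,p(t)\,\dd t .
\]
Thus $u(0)=\phi(0)$ and $u'-u=\rho T'+(s_0-\rho)T=\phi'-\phi$, so that $u=\phi$. For $\phi=e^x$, we get $T(x)=\rho^{-1}e^{-(s_0-\rho)x/\rho}$, and the last claim follows from $0<\rho<s_0$.
\end{proof}

\subsubsection{Attaining a given set}

The empty set is attained by Theorem \ref{known}(ii). So let $F\subset(0,x_K)$ be a union of $m\ge1$ disjoint non-empty compact intervals. The components $G_0,\dots,G_m$ of $(0,\infty)\setminus F$, from left to right, are called \emph{gaps}.

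We first construct a source in $\bar\cC$ for which the equations of an added state have a solution with contact set $F$. We then show that this contact set is preserved by small perturbations which obey $2m+1$ linear conditions. Finally, we find such a perturbation which lands in $\cC$.

\medskip\noindent{\bf Step 1: a source in $\bar\cC$.}
Choose compact intervals $J'$ and $J=[x_1,x_2]$ with
\[
F\subset\operatorname{int}J',\qquad J'\subset\operatorname{int}J,\qquad J\subset(0,x_K).
\]
By Lemma \ref{slow} with $\Phi=0$, there is a value function $\tilde V\in\cC$ with $\tilde V=g$ on $J$.

Fix $\sigma\in(0,\bar\sigma)$. By Lemma \ref{invert}, we can fix $\mu>\alpha$ so large that $c=\alpha K+(\mu-\alpha)s_0e^x$ satisfies $p[c]\ge1$. Consider the Banach space of Lipschitz functions on $[0,\infty)$ which vanish outside $J'$. Let $\mathcal B$ be a closed ball around zero in this space, so small that $\|h\|\le1$ and $\|p[h]\|\le1/2$ for $h\in\mathcal B$.

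For $h\in\mathcal B$ and a large parameter $M$, put
\[
\Phi^h=\Psi_{p[c+h]}+M\tilde V\in\bar\cC .
\]
The rate $q=\Phi^h(0)/R=c(0)/\rho+M$ does not depend on $h$, and neither does the operator $L$. Let $f^h=\Phi^h-qg-c$. By Lemma \ref{invert},
\[
f^h=h+M(\tilde V-g)\quad\text{on }[0,x_K].
\]
On $[x_K,\infty)$ we have $g\le0$, so $f^h\ge M(\tilde V-g)-c$ there. Since $e^{-x}(\tilde V-g)$ is bounded away from zero on $[x_K,\infty)$, we conclude that, for large $M$ and all $h\in\mathcal B$,
\begin{equation}\label{sign}
f^h-h\ge0\ \text{ on }[0,\infty),\qquad f^h-h=0\ \text{ on }J .
\end{equation}

Let $U^h$ be the bounded solution of $LU^h=-(\Phi^h-h)$ with $U^h(0)=R$, and put $Y^h=U^h-g$. Then
\[
LY^h=-(f^h-h)\le0,\qquad Y^h(0)=\rho,\qquad Y^h(x)\to\infty\ \text{ as }x\to\infty .
\]
By the strong minimum principle, $Y^h>0$ everywhere. Using $0\le\Phi^h\le qR$, the maximum principle also gives, with $C$ independent of $M$,
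\begin{equation}\label{bounds}
\sup_J|Y^h|\le C,\qquad\|Y^h-Y^{\tilde h}\|\le C\|h-\tilde h\|_{\rm Lip}.
\end{equation}

On $J$, the functions $Y^h$ solve $LY=0$. The exponents $\gamma^\pm$ of $L$ are of order $\pm\sqrt M$. So, for large $M$, any solution of $LY=0$ on $J$ has the form $y_1e^{\gamma^-(x-x_1)}+y_2e^{\gamma^+(x-x_2)}$ with $|y_1|+|y_2|\le4\sup_J|Y|$. Consequently,
\begin{equation}\label{interior}
\|Y\|_{C^2(J')}\le\varepsilon_M\sup_J|Y|,\qquad\text{where }\varepsilon_M\to0\text{ as }M\to\infty .
\end{equation}

Next, fix a function $\chi\ge0$ on $[0,\infty)$ which vanishes exactly on $F$, is smooth on the closure of each gap, equals $\dist(x,F)^2$ near $F$, and equals one outside a compact subset of $\operatorname{int}J'$. For $Y\in C^2(J')$, define
\[
\mathcal HY=-\big(a\chi''+(\mu-a)\chi'\big)Y-2a\chi'Y'\quad\text{off }F,
\]
which is zero outside $J'$. Its limit from a gap at an endpoint $y$ of a component of $F$ is $-2aY(y)$. Extend $\mathcal HY$ to each component of $F$ by linear interpolation of these limits. The operator $\mathcal H$ is linear and independent of $M$, and $\|\mathcal HY\|_{\rm Lip}\le C\|Y\|_{C^2(J')}$.

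By (\ref{bounds}) and (\ref{interior}), $h\mapsto\mathcal HY^h$ is a contraction of $\mathcal B$ into itself for large $M$. Fix such an $M$, let $h$ be the fixed point, and put
\[
\Phi^*=\Phi^h,\qquad f^*=f^h,\qquad W^*=\chi Y^h .
\]
Off $F$, we have $LW^*=\chi LY^h-h$. Here $\chi LY^h=LY^h$, because $LY^h=0$ on $J$ and $\chi=1$ off $J$. On $F$, we have $f^*=h$ by (\ref{sign}), and $h$ interpolates negative values. To sum up, $g+W^*$ is bounded and regular, $W^*(0)=\rho$, and, for some $\delta>0$,
\begin{equation}\label{ideal}
\begin{aligned}
&LW^*+f^*=0\ \text{ and }\ W^*\ge\delta\min\{1,\dist(\cdot,F)^2\}&&\text{off }F,\\
&W^*=0\ \text{ and }\ f^*\le-\delta&&\text{on }F.
\end{aligned}
\end{equation}

\medskip\noindent{\bf Step 2: perturbations which preserve $F$.}
For a bounded continuous function $\psi$ on $[0,\infty)$, let $\Lambda\psi\in\bfR^{2m+1}$ consist of the numbers
\[
\psi(0),\quad
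\int_{G_0}(e^{-\gamma^+x}-e^{-\gamma^-x})\psi\,\dd x,\quad
\int_{G_j}e^{-\gamma^\pm x}\psi\,\dd x\ \ (0<j<m),\quad
\int_{G_m}e^{-\gamma^+x}\psi\,\dd x .
\]
We claim that there is $\varepsilon>0$ with the following property. If $\Phi\in\cC$, and if $\psi=\Phi-\Phi^*$ satisfies $\Lambda\psi=0$ and $\|\psi\|\le\varepsilon$, then the state added with source $\Phi$ and parameters $\mu,\sigma$ has $D_0=F$.

As $\psi(0)=0$, this state has the rate $q$ and the operator $L$ of Step 1, and $f=f^*+\psi$. Set $E=0$ on $F$. On each gap, pick an endpoint $l\in F$ and set
\[
E(x)=-\frac1{a(\gamma^+-\gamma^-)}\int_l^x\big(e^{\gamma^+(x-y)}-e^{\gamma^-(x-y)}\big)\psi(y)\,\dd y .
\]
Then $LE=-\psi$ on the gap, and $E(l)=E'(l)=0$. The conditions $\Lambda\psi=0$ give $E(0)=0$ for $G_0$, give $E=E'=0$ at the other endpoint for $G_1,\dots,G_{m-1}$, and make $E$ bounded on $G_m$. Therefore $E$ is regular, and
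\[
|E|\le C\|\psi\|\min\{1,\dist(\cdot,F)^2\}.
\]

Put $U=g+W^*+E$, and let $\varepsilon$ be small. By (\ref{ideal}), $U(0)=R$, $U=g$ on $F$, and $U>g$ off $F$. Furthermore, $LU+\Phi=0$ off $F$, while $LU+\Phi=f^*+\psi<0$ a.e.\ on $F$. Thus (v1)--(v3) hold, so $U=V_0$ and $D_0=F$.

\medskip\noindent{\bf Step 3: a source in $\cC$.}
We first show that $p\mapsto\Lambda\Psi_p$ maps $L^\infty[0,x_K+1]$ onto $\bfR^{2m+1}$. If not, a non-trivial combination of the coordinates of $\Lambda$ annihilates all $\Psi_p$. This combination is integration against a finite signed measure $\nu\ne0$, with some density $\beta e^{-\gamma^+x}$ on $G_m$. By Fubini's theorem, $\int v_t\,\dd\nu=0$ for a.e.\ $t\in(0,x_K+1)$. For such $t>x_K$,
\[
R\,\nu([0,\infty))=\int(R-v_t)\,\dd\nu=\beta e^{-\gamma^+t}\int_0^\infty\big(R-g(y)^+\big)e^{-\gamma^+y}\,\dd y .
\]
The last integral is positive and the left-hand side does not depend on $t$, so $\beta=0$. Hence $\nu$ is carried by $[0,x_K]$. But every Lipschitz function $u$ on $[0,x_K]$ is the restriction of some $\Psi_p$: take $\phi=u-u(0)g/R$ in Lemma \ref{invert}. So $\nu=0$, a contradiction.

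We can therefore choose $p_0,\dots,p_{2m+1}$ such that the points $\Lambda\Psi_{p_k}$ are the vertices of a simplex with the origin in its interior. After scaling, $\|p_k\|\le1/2$ and $\|\Psi_{p_k}\|\le\varepsilon/2$. Since $p[c+h]\ge1/2$, Lemma \ref{closure} gives
\[
\Phi^*+\Psi_{p_k}=\Psi_{p[c+h]+p_k}+M\tilde V\in\bar\cC .
\]
Approximate these functions by $\Phi^{(k)}\in\cC$, so closely that $\|\Phi^{(k)}-\Phi^*\|\le\varepsilon$ and that the convex hull of the points $\Lambda(\Phi^{(k)}-\Phi^*)$ still contains the origin. Then some convex combination $\Phi\in\cC$ of the $\Phi^{(k)}$ meets the requirements of Step 2. This proves Theorem \ref{main}(ii).

\subsection{Proof of Theorem \ref{states} (ii)}

Fix $x_1\in(0,x_K)$. By Lemma \ref{slow}, there is a one-state calm phase whose value function $\tilde V$ satisfies $\tilde V(x_1)=g(x_1)$. Both $\tilde V'$ and $\tilde V''$ are essentially bounded.

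Add a second state with source $q\tilde V$, where $q=N^{3/2}$, with a fixed volatility and with drift $a-N$. Then $Lu=au''-Nu'-(\alpha+q)u$. Let $\hat V$ be the value function in this state. For a large constant $C$, the function $\tilde V+CN^{-1/2}$ satisfies the hypothesis of (\ref{compare}). Hence
\[
\hat V(x_1)\le g(x_1)+CN^{-1/2}.
\]
Next, apply (\ref{slope}) to $\hat V$ at zero, with $\phi=q\tilde V\ge q(R-Cx)$. Since $a\gamma^+\gamma^-=-(\alpha+q)$ and $a\gamma^+\ge N$, we obtain
\[
\hat V'(0)\ge-\frac{\alpha R}{a\gamma^+}-\frac{Cq}{a(\gamma^+)^2}\ge-\frac{\alpha R}N-aCN^{-1/2}.
\]

As $g'(0)<0$, it follows that, for large $N$, the ratio $\hat V/g$ has positive slope at zero. Its value at zero is $R/g(0)>1$, and its value at $x_1$ is smaller than that. So there are $x_*\in(0,x_1)$ and $r>0$ with
\[
\frac{\hat V(x_1)}{g(x_1)}<\frac{\hat V(0)}{g(0)}<\frac{\alpha+r}r<\frac{\hat V(x_*)}{g(x_*)} .
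\]
Add a third state with source $r\hat V$, drift zero and small volatility. By Lemma \ref{slow}, its exercise set contains $x_1$ and a point of $(0,x_*)$, but not $x_*$.

\subsection{Proof of Theorem \ref{states} (iii)}

We construct a cycle of three states whose value functions are explicit and oscillate around a curve close to a multiple of $g$. A fourth state turns the oscillations into exercise intervals.

Put $\theta=-s_0/(K-s_0)$. The convex function $g(0)e^{\theta x}$ is tangent at zero to the concave function $g$, so that
\begin{equation}\label{tangent}
0\le1-\frac{g(x)}{g(0)e^{\theta x}}=O(x^2)\quad\text{as }x\downarrow0,
\end{equation}
and the inequality holds for all $x\ge0$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\zeta=(\sqrt{5-4\omega}-1)/2$, using the principal root. Then $\zeta^2+\zeta=1-\omega$, so $\zeta$ is not real. Also $\re\zeta>0$, because $\re(5-4\omega)=7$.

For large $N$, put $\delta=N^{-3/2}$ and $w_j=1+\delta\re\omega^j$, with $j=1,2,3$ read modulo three. Define
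\begin{equation}\label{cycle}
a_j=\frac{\alpha}{-\theta N-\theta^2+N^2(1-w_{j+1}/w_j)},\qquad
\mu_j=(1-N-2\theta)a_j,\qquad
q_{j,j+1}=N^2a_j\frac{w_{j+1}}{w_j},
\end{equation}
with no other transitions. The denominator of $a_j$ is $|\theta|N+O(N^{1/2})$. Hence $a_j>0$ for large $N$, $a_j\to0$, and $\mu_j\to\alpha/\theta<0$.

Our candidate for the value function is
\[
U_j(x)=\frac R{w_j}\,e^{\theta x}\phi_j(x),\qquad\phi_j(x)=1+\delta\re\big(\omega^je^{-N\zeta x}\big).
\]
It is bounded, and $U_j(0)=R$. Substituting (\ref{cycle}),
\[
A_jU_j+(QU)_j=\frac{Ra_j}{w_j}\,e^{\theta x}\big[\phi_j''-N\phi_j'+N^2(\phi_{j+1}-\phi_j)\big]=0,
\]
by the choice of $\zeta$. For large $N$ we have $R(1-\delta)/(1+\delta)>g(0)$, so $U_j>g$ by (\ref{tangent}). By Lemma \ref{verify}, $U_j=V_j$.

Since $R/(1+\delta)>g(0)$, there is $q>0$ with $qR/(1+\delta)=(\alpha+q)g(0)$. Add a fourth state with source $\Phi=qV_3$ and drift zero. By (\ref{tangent}),
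\[
\frac{\Phi(x)-(\alpha+q)g(x)}{(\alpha+q)g(0)e^{\theta x}}=\delta\re e^{-N\zeta x}+O(x^2),
\]
where the error term does not depend on $N$. At $y_k=k\pi/(N|\operatorname{Im}\zeta|)$, the right-hand side equals
\[
(-1)^kN^{-3/2}e^{-k\pi\re\zeta/|\operatorname{Im}\zeta|}+O(k^2N^{-2}).
\]
For large $N$, it has the sign $(-1)^k$ for all $k=1,\dots,2m-1$. Fix such an $N$, and then a small volatility for the fourth state. By Lemma \ref{slow}, $D_0$ contains $y_k$ for odd $k$, but not for even $k$. So $D_0$ has at least $m$ components.

To make the chain irreducible, add a transition from state 3 to state 0 at rate $\varepsilon$. The value vector of either chain, increased by $\varepsilon R/\alpha$, satisfies (v2) for the other chain. By Lemma \ref{verify}, the value functions therefore change by at most $\varepsilon R/\alpha$. For small $\varepsilon$, we still have $f>0$ at the even points $y_k$, and $LU+\Phi\le0$ for the function $U$ from the proof of Lemma \ref{slow}. By (\ref{eqW}) and (\ref{compare}), the conclusion is unchanged.

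\section{Example and Discussion}

Assing and Zhao illustrate their results with an index put for which $K=17000$, $s_0=15000$, $\alpha=5\%$, $\mu_e=0$, $\sigma_e=35\%$ and $\lambda=100$. They report $b_1=14658$, so that $b_1<s_0$.

Keep all these values. By Theorem \ref{main}(ii), there is a calm phase, with all volatilities below $20\%$, which has a state where exercise is optimal precisely on
\[
[15100,15200]\cup\{16000\}\cup[16500,16900].
\]
Any other finite union of compact intervals in $(15000,17000)$ would do as well.

For the same values, $\theta=-7.5$. The three drifts in (\ref{cycle}) all tend to $-\frac23\%$, and the fourth drift is zero. So moderate drifts suffice for arbitrarily many exercise intervals. On the other hand, the volatilities in (\ref{cycle}) are small, the switching is fast, and the intervals we exhibit lie close to $s_0$. We make no claim that such behaviour is typical of calibrated models.

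For a trader, the results separate two ways of refining the model of \cite{AZ}. Switching the volatility alone, among any finite number of states, keeps one exercise interval per state. The same is true if the drift switches without ever being negative, or if there are only two calm states. Once the drift switches and may be negative, a single interval can no longer be assumed with three or more states. With four or more states, no bound on the number of stopping levels holds for all parameters.

\section*{Appendix}

We prove Lemma \ref{verify}.

First, we construct a solution of (v1)--(v3). Fix $k>0$. Given a vector $u$ of continuous functions with values in $[0,R]$, let $\tilde u_i$ be the bounded solution of
\[
(L_i-k)\tilde u_i=-\sum_{j\ne i}q_{ij}u_j-k\max(g,u_i),\qquad\tilde u_i(0)=R .
\]
By the maximum principle, $u\mapsto\tilde u$ preserves the range $[0,R]$, and it is a contraction with ratio $\max_i(q_i+k)/(\alpha+q_i+k)$. Its fixed point $u^k$ satisfies
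\[
A_iu_i^k+(Qu^k)_i+k(g-u_i^k)^+=0 .
\]
If the maximum of $g(x)-u_i^k(x)$ over $x$ and $i$ is positive, it is attained at a point of $(0,x_K)$. There $A_i(g-u_i^k)-(Qu^k)_i\le0$, that is, $k(g-u_i^k)\le c_i$. So $k(g-u_i^k)^+$ is bounded uniformly in $k$. By the equation and interpolation, so are the first and second derivatives of $u^k$. Along a subsequence, $u^k$ converges locally in $C^1$ to a bounded regular vector which satisfies (v1)--(v3).

Second, let $U$ be bounded and regular, with $U_i(0)\ge R$, $U_i\ge g$ and (v2). Write $X=\log(S/s_0)$. It\^o's formula holds for regular functions, see \cite[Chapter IV, Theorem 71]{Protter}, and shows that
\[
e^{-\alpha(t\wedge\tau_0)}\,U_{\xi_{t\wedge\tau_0}}(X_{t\wedge\tau_0}),\quad t\ge0,
\]
is a bounded supermartingale. Its limit is non-negative, so $U_i\ge g^+$. By optional sampling and (\ref{rebate}), $U_i\ge V_i$. If (v1) and (v3) hold as well, the process is a martingale up to the first time at which $U_\xi(X)=g(X)$. Stopping at this time gives $U_i\le V_i$.

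Third, (\ref{rebate}) gives $0<R\,\ee_{x,i}[e^{-\alpha\tau_0}]\le V_i\le R$. No gain is possible before $X$ has fallen to $x_K$, and this hitting time tends to infinity in probability as $x\to\infty$. Hence $V_i(x)\to0$. On $(x_K,\infty)$, the vector $(V_i)$ solves a linear system with constant coefficients, so its derivatives tend to zero, too. \qed

\end{document}
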